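# A short convergence proof for high-order long-step methods for semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Preiß and Stoer (2003) showed that their long-step method of degree $p$ converges locally with every Q-order below $p+1$ for monotone semidefinite linear complementarity problems having a strictly complementary solution. Their proof rests on the analytic continuation of weighted interior-point paths to the boundary. We give a self-contained proof under the same hypotheses, in which two estimates for the Newton matrix replace the theory of these paths.

**Keywords:** semidefinite linear complementarity problems, long-step methods, strict complementarity, order of convergence.

## 1. Introduction

The subject of this paper is the problem

$$(SDLCP)\qquad P(X)+Q(Y)=q,\qquad XY=0,\qquad X,Y\succeq 0 .$$

The unknown is a pair $Z=(X,Y)$ in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices. The data are $q\in\mathbb R^{\bar n}$, $\bar n:=n(n+1)/2$, and linear maps $P,Q:\mathcal S^n\to\mathbb R^{\bar n}$. We write

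$$\langle X,Y\rangle:=\operatorname{tr}XY,\qquad X\circ Y:=\tfrac12(XY+YX),\qquad LZ:=P(X)+Q(Y).$$

All norms are Euclidean (Frobenius) norms. The following hypothesis is in force throughout.

**Assumption 1.1**

(a) The problem is monotone: $\langle A,B\rangle\ge0$ for all $(A,B)\in\ker L$.

(b) It has a solution $Z^*=(X^*,Y^*)$ with $X^*+Y^*\succ0$.

The solution need not be unique. Preiß and Stoer (2003) also assume that $L$ is onto, which we shall not use.

The symmetrization of Alizadeh, Haeberly and Overton (1998) leads to the quadratic map $F(Z):=(LZ-q,\;X\circ Y)$ between two spaces of dimension $2\bar n$. Its derivative, the Newton matrix, acts on $D=(A,B)$ by

$$F'(Z)D=(LD,\;A\circ Y+X\circ B).$$

For $X,Y\succ0$ put

$$\mu:=\langle X,Y\rangle/n,\qquad M:=(X\circ Y)/\mu,\qquad \bar q:=(LZ-q)/\mu .$$

Long-step methods work in the neighborhoods

$$\mathcal N_{-\infty}(\gamma):=\{Z\mid X,Y\succ0,\ M\succeq\gamma I\},\qquad 0<\gamma<1 .$$

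The method of Preiß and Stoer moves from $Z$ along a Taylor polynomial, at $\nu=\mu$, of the curve $\bar Z(\nu)$ given by

$$F(\bar Z(\nu))=\nu\,(\bar q,\,M(\nu)),\qquad \bar Z(\mu)=Z,\qquad M(\nu):=M+(\mu-\nu)(I-M). \tag{1}$$

The difficulty in its analysis is that $F'(Z)$ may become singular as $\mu\downarrow0$, whereas the Taylor coefficients have to stay bounded. Fix $\underline\gamma\in(0,1)$, and for $K>0$ let

$$\Omega_K:=\{Z\in\mathcal N_{-\infty}(\underline\gamma)\mid \mu\le1,\ \|Z\|\le K,\ \|\bar q\|\le K\}.$$

**Theorem 1.1** *Let Assumption 1.1 hold. For every $Z\in\Omega_K$ the map $F'(Z)$ is invertible, so that (1) defines a smooth curve for $\nu$ near $\mu$. For each $j\ge0$,*

$$\sup_{Z\in\Omega_K}\|\bar Z^{(j)}(\mu)\|<\infty .$$

Preiß and Stoer (2003) obtain their derivative bounds from two substantial results. The first is the global existence of weighted paths, due to Monteiro and Pang (1998). The second is the analytic continuation of these paths to $\nu=0$, jointly in all parameters (Preiß and Stoer, 2004). Related continuation theorems were proved by Stoer and Wechs (1999) for vector problems, and by Halická (2002) and Lu and Monteiro (2007) for semidefinite programs.

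Other approaches give different results. Quadratic convergence of a predictor-corrector method was studied by Kojima, Shida and Shindoh (1999) and Lu and Monteiro (2005). Shida (1999) reached arbitrary order under a nondegeneracy condition, and Zhao and Sun (1999) analyzed high-order methods for vector problems. Mohammad-Nezhad, Sampourmahani and Terlaky (2026) treat semidefinite programs without strict complementarity, but take the uniform regularity of the predictor as a hypothesis.

Our proof works only at the given interior point $Z$. It needs no global path, no limit of a path and no nonlinear system at $\nu=0$. We show that $F'(Z)^{-1}$ is of size $O(1/\mu)$, and that it is bounded modulo one fixed subspace $T$. Dividing the component orthogonal to $T$ by $\nu$ then turns (1) into a polynomial equation whose Jacobian has a uniformly bounded inverse. Only linear algebra and elementary calculus, including the implicit function theorem, are used.

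Several ingredients have precedents. Rescaling the vanishing components is the basic idea of the continuation theorems just cited. The invertibility of $F'(Z)$ is known (Shida, Shindoh and Kojima, 1998; Monteiro and Pang, 1998), and Lemma 2.1 is a quantitative form of it. The block estimates in Lemma 2.2 are standard, and error bounds like its first assertion appear in Luo, Sturm and Zhang (1998) and Lu and Monteiro (2007). The simplification lies in combining them to get all derivative bounds at once.

Section 2 proves Theorem 1.1. Section 3 deduces the convergence theorem; the algorithm and the final recursion there are due to Preiß and Stoer (2003).

## 2. Bounds for the derivatives

In this section $Z\in\Omega_K$. The letter $C$ and the $O$-terms denote constants that depend only on the problem, $Z^*$, $\underline\gamma$ and $K$. Note that $\|M\|\le\operatorname{tr}M=n$.

We begin with two elementary facts. First,

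$$X\succeq\underline\gamma\mu\,Y^{-1},\qquad Y\succeq\underline\gamma\mu\,X^{-1}. \tag{2}$$

Indeed, $XY$ is similar to $X^{1/2}YX^{1/2}$ and to $Y^{1/2}XY^{1/2}$. Each of its eigenvalues $\lambda$ therefore has a real unit eigenvector $u$, and $\lambda=u^T(X\circ Y)u\ge\underline\gamma\mu$.

Second, every pair $D$ lies within $O(\|LD\|)$ of $\ker L$. For $D=Z-Z^*$, which is bounded and has $LD=O(\mu)$, monotonicity thus gives $\langle X-X^*,Y-Y^*\rangle\ge-C\mu$. Hence

$$\langle X,Y^*\rangle+\langle X^*,Y\rangle\le C\mu. \tag{3}$$

**Lemma 2.1** *For all pairs $D$ we have $\mu\|D\|\le C\|F'(Z)D\|$. In particular, $F'(Z)$ is invertible.*

*Proof.* Since $F'(Z)$ is bounded and $D$ is within $O(\|LD\|)$ of $\ker L$, it suffices to treat $D=(A,B)\in\ker L$. Put $R:=A\circ Y+X\circ B$. As $X\succ0$, we can write $A=X\circ U$ with $U\in\mathcal S^n$. Then

$$
\begin{aligned}
\langle U,R\rangle&=\langle A,B\rangle+\langle X\circ U,\,Y\circ U\rangle\\
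&=\langle A,B\rangle+\tfrac12\langle UXU,Y\rangle+\tfrac12\langle U^2,X\circ Y\rangle\;\ge\;\tfrac12\underline\gamma\mu\|U\|^2 .
\end{aligned}
$$

Thus $\mu\|U\|\le2\|R\|/\underline\gamma$, and so $\mu\|A\|\le C\|R\|$. Exchanging the roles of $X$ and $Y$ gives the same bound for $B$. ∎

By Assumption 1.1(b) there is an orthonormal basis in which

$$X^*=\operatorname{diag}(X^*_{11},0),\qquad Y^*=\operatorname{diag}(0,Y^*_{22}),\qquad X^*_{11},\,Y^*_{22}\succ0 ,$$

where one of the blocks may be empty. Let $E$ be the space of all pairs of the form $(\operatorname{diag}(A_{11},0),\operatorname{diag}(0,B_{22}))$, and put

$$T:=E\cap\ker L .$$

The first component of any pair in $E$ has product zero with the second component of any other. In particular, $F$ vanishes on $Z^*+T$.

**Lemma 2.2** *We have $\operatorname{dist}(Z-Z^*,T)\le C\mu$, and $\operatorname{dist}(D,T)\le C\|F'(Z)D\|$ for all pairs $D$.*

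*Proof.* Let $\tilde Z=(\tilde X,\tilde Y):=(\operatorname{diag}(X_{11},0),\operatorname{diag}(0,Y_{22}))$ be the orthogonal projection of $Z$ onto $E$. By (3), the blocks $X_{22}$ and $Y_{11}$ are $O(\mu)$. Since $X_{ij}^2\le X_{ii}X_{jj}$ for the entries of $X$, and likewise for $Y$,

$$\|Z-\tilde Z\|^2=O(\mu). \tag{4}$$

By (2), $X_{11}^{-1}\preceq(X^{-1})_{11}\preceq Y_{11}/(\underline\gamma\mu)\preceq CI$, and similarly $Y_{22}^{-1}\preceq CI$. So $\tilde Z$ lies in a fixed compact set of pairs in $E$ whose two distinguished blocks are positive definite.

At every such pair the kernel of $F'$ is $T$. It clearly contains $T$. Conversely, diagonalize the two blocks, with eigenvalues $x_i>0$ and $y_j>0$, and let $(A,B)$ be in the kernel. The equation $A\circ\tilde Y+\tilde X\circ B=0$ says that $B_{11}=0$, $A_{22}=0$, and $B_{ij}=-(y_j/x_i)A_{ij}$ for the entries of the upper off-diagonal block. Summing over that block,

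$$0\le\langle A,B\rangle=-2\sum (y_j/x_i)A_{ij}^2 .$$

Hence the off-diagonal blocks vanish, and $(A,B)\in T$. Since the kernel is the same throughout the compact set, taking a minimum over this set and the unit sphere of $T^\perp$ gives

$$\operatorname{dist}(D,T)\le C\|F'(\tilde Z)D\|\qquad\text{for all }D. \tag{5}$$

Now take $D=Z-Z^*$. Using $X^*\tilde Y=\tilde XY^*=\tilde X\tilde Y=0$ and (4), we find

$$F'(\tilde Z)(Z-Z^*)=\bigl(\mu\bar q,\ \mu M-(X-\tilde X)\circ(Y-\tilde Y)\bigr)=O(\mu).$$

With (5), this proves the first assertion. Because $Z^*+T\subset E$, it also improves (4) to $\|Z-\tilde Z\|=O(\mu)$. Therefore (5) yields

$$\operatorname{dist}(D,T)\le C\|F'(Z)D\|+C\mu\|D\| ,$$

and Lemma 2.1 gives the second assertion. ∎

*Proof of Theorem 1.1.* Lemma 2.1 and the implicit function theorem provide the curve $\bar Z(\nu)$ near $\nu=\mu$. Decompose it as

$$\bar Z(\nu)=Z^*+S(\nu)+\nu W(\nu),\qquad S(\nu)\in T,\quad W(\nu)\in T^\perp .$$

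By Lemma 2.2, $S(\mu)$ and $W(\mu)$ are bounded on $\Omega_K$. Since $F$ vanishes on $Z^*+T$, the quotient

$$G(\nu,S,W):=F(Z^*+S+\nu W)/\nu$$

is a *polynomial* map on $\mathbb R\times T\times T^\perp$, and it does not depend on $Z$. Equation (1) becomes

$$G(\nu,S(\nu),W(\nu))=(\bar q,M(\nu)). \tag{6}$$

Let $J$ be the Jacobian of $G$ with respect to $(S,W)$ at $(\mu,S(\mu),W(\mu))$. Then

$$J(\dot S,\dot W)=F'(Z)D,\qquad D:=\dot S/\mu+\dot W .$$

Here $\|\dot S\|\le\mu\|D\|$ and $\|\dot W\|=\operatorname{dist}(D,T)$. So Lemmas 2.1 and 2.2 give $\|J^{-1}\|\le C$.

Differentiate (6) $j\ge1$ times at $\nu=\mu$. This expresses $J(S^{(j)}(\mu),W^{(j)}(\mu))$ as a fixed polynomial in $\mu$, $M$ and the derivatives of $S,W$ at $\mu$ of orders $0,\dots,j-1$. By induction, each derivative of $S$ and $W$ at $\mu$ is bounded on $\Omega_K$. The same then holds for $\bar Z$. ∎

## 3. The long-step method

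We recall the method of Preiß and Stoer (2003). Choose an integer $p\ge1$ and $\gamma_0\in(\underline\gamma,1)$, and set

$$\delta_k:=2^{-k-1}(\gamma_0-\underline\gamma),\qquad \gamma_{k+1}:=\gamma_k-\delta_k .$$

Then $\delta_k<1/2$, $\sum_k\delta_k<1-\underline\gamma$ and $\gamma_k>\underline\gamma$. The starting point is any $Z_0\in\mathcal N_{-\infty}(\gamma_0)$ with $\mu_0\le1$. Every such point belongs to some $\Omega_K$.

Suppose that $Z=Z_k\in\mathcal N_{-\infty}(\gamma_k)$ has been computed, with $\mu=\mu_k\le1$ and $\bar q=\bar q_k$. Form

$$\hat Z(\nu)=(\hat X(\nu),\hat Y(\nu)):=\sum_{j=0}^p\frac{(\nu-\mu)^j}{j!}\,\bar Z^{(j)}(\mu),\qquad \hat\mu(\nu):=\langle\hat X(\nu),\hat Y(\nu)\rangle/n .$$

Since $L\bar Z(\nu)$ is affine in $\nu$,

$$L\hat Z(\nu)-q=\nu\bar q . \tag{7}$$

Call $\nu>0$ *admissible* if

$$\hat Z(\nu)\in\mathcal N_{-\infty}(\gamma_{k+1}),\qquad|\hat\mu(\nu)-\nu|\le\delta_k\nu,\qquad\hat\mu(\nu)\le\mu . \tag{8}$$

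The value $\nu=\mu$ is admissible. Let $\nu_+\in[0,\mu]$ be the infimum of the admissible values, and put

$$Z_{k+1}:=\hat Z(\nu_+),\qquad\mu_{k+1}:=\hat\mu(\nu_+).$$

If $\nu_+=0$, then $Z_{k+1}$ solves $(SDLCP)$ by (7), (8) and continuity. In this case the method stops, and we set all later $\mu_l$ equal to $0$.

If $\nu_+>0$, then $\nu_+$ is itself admissible, and the iteration continues. Indeed, $\hat\mu(\nu_+)\ge(1-\delta_k)\nu_+>0$, so $X_{k+1}\circ Y_{k+1}\succ0$. The semidefinite matrices $X_{k+1},Y_{k+1}$ are then definite, because

$$X\circ Y\succ0\quad\Longrightarrow\quad X\text{ and }Y\text{ are nonsingular}. \tag{9}$$

To see (9), note that a null vector $u$ of either matrix has $u^T(X\circ Y)u=0$.

**Lemma 3.1** *For each $K$ there is a $K'$ such that, if $Z_0\in\Omega_K$, then all iterates with $\mu_k>0$ lie in $\Omega_{K'}$.*

*Proof.* By (7), $LZ_k-q=\tau_k(LZ_0-q)$, where $\tau_0=1$ and $\tau_{k+1}=\tau_k\nu_+/\mu_k\in(0,1]$. By (8), step $k$ multiplies $\mu_k/\tau_k$ by a factor in $[1-\delta_k,1+\delta_k]$. Hence

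$$\underline\gamma\le1-\sum_l\delta_l\le\frac{\mu_k}{\tau_k\mu_0}\le\exp\sum_l\delta_l\le e .$$

In particular, $\|\bar q_k\|\le K/\underline\gamma$.

Let $Z'=(X',Y'):=(1-\tau_k)Z^*+\tau_kZ_0$. Then $Z_k-Z'\in\ker L$. Monotonicity and (3), applied to $Z_0$, give

$$
\begin{aligned}
\tau_k\bigl(\langle X_k,Y_0\rangle+\langle X_0,Y_k\rangle\bigr)&\le\langle X_k,Y'\rangle+\langle X',Y_k\rangle\\
&\le n\mu_k+\langle X',Y'\rangle\le C\tau_k\mu_0 .
\end{aligned}
$$

By (2), $X_0,Y_0\succeq(\underline\gamma\mu_0/K)I$. Thus $\operatorname{tr}X_k+\operatorname{tr}Y_k\le CK/\underline\gamma$. ∎

**Lemma 3.2** *There is a $c>0$, depending only on the problem, $p$, $\underline\gamma$ and $K$, such that for $Z_0\in\Omega_K$, in every step $k$ and for $0\le\nu\le\mu=\mu_k$,*

$$
\begin{aligned}
|\hat\mu(\nu)-\nu|&\le c(\mu-\nu)^{p+1},\\
\hat X(\nu)\circ\hat Y(\nu)-\gamma_{k+1}\hat\mu(\nu)I&\succeq\bigl(\delta_k\nu-c(\mu-\nu)^{p+1}\bigr)I .
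\end{aligned}
\tag{10}
$$

*Proof.* The residual $R(\nu):=\hat X(\nu)\circ\hat Y(\nu)-\nu M(\nu)$ is a polynomial in $\nu-\mu$ of degree at most $2p$. By (1), it is divisible by $(\nu-\mu)^{p+1}$. By Lemma 3.1 and Theorem 1.1, its coefficients are uniformly bounded. So $\|R(\nu)\|\le\frac c2(\mu-\nu)^{p+1}$ for a suitable $c$.

As $M(\nu)$ is a convex combination of $M$ and $I$, we have $\operatorname{tr}M(\nu)=n$ and $M(\nu)\succeq\gamma_kI$. Therefore $|\hat\mu(\nu)-\nu|=|\operatorname{tr}R(\nu)|/n\le\|R(\nu)\|$. The matrix on the left of the second inequality equals

$$\nu\bigl(M(\nu)-\gamma_{k+1}I\bigr)+R(\nu)-\gamma_{k+1}(\hat\mu(\nu)-\nu)I\succeq(\delta_k\nu-2\|R(\nu)\|)I .\qquad∎$$

We can now prove the convergence theorem.

**Theorem 3.1** *Let Assumption 1.1 hold and let $Z_0\in\mathcal N_{-\infty}(\gamma_0)$. Let $c>0$ be any constant for which (10) holds in every step, for instance that of Lemma 3.2. Suppose that*

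$$0<\mu_0\le\beta:=\min\Bigl\{1,\ \Bigl(\frac{\gamma_0-\underline\gamma}{16\,c}\Bigr)^{1/p}\Bigr\}.$$

*Then $\mu_k\to0$ Q-superlinearly with order $p+1-0$. More precisely, for all $k\ge0$ and $0<\epsilon\le1$,*

$$\mu_{k+1}\le2^{-k-2}\mu_k,\qquad \mu_{k+1}\le d(\epsilon)\,\mu_k^{\,p+1-\epsilon},\qquad d(\epsilon):=\frac{2c}{\delta_0}\,2^{1/(2\epsilon)} .$$

*Proof.* Put $\rho_k:=2c\mu_k^p/\delta_k$. The hypothesis gives $\rho_0\le1/4$.

Suppose that $\rho_k\le1/4$ and $\mu=\mu_k>0$. For $\nu\in[\rho_k\mu/2,\ \mu]$ we have $c(\mu-\nu)^{p+1}\le c\mu^{p+1}\le\delta_k\nu$. So (10) gives

$$|\hat\mu(\nu)-\nu|\le\delta_k\nu,\qquad\hat X(\nu)\circ\hat Y(\nu)\succeq\gamma_{k+1}\hat\mu(\nu)I\succ0,$$

and also $\hat\mu(\nu)\le\nu+c\mu^p(\mu-\nu)\le\mu$. By (9), $\hat X(\nu)$ and $\hat Y(\nu)$ are nonsingular on the whole interval. They are positive definite at $\nu=\mu$, and hence throughout it. Thus every point of the interval is admissible, and

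$$\mu_{k+1}\le2\nu_+\le\rho_k\mu_k,\qquad\rho_{k+1}\le2\rho_k^{p+1}\le\rho_k/2 .$$

By induction, $\rho_k\le2^{-k-2}$ for all $k$. This proves the first estimate and shows that $\mu_k\le2^{-k^2/2}$. Consequently

$$\mu_{k+1}\le\frac{2c}{\delta_0}\,2^k\mu_k^{p+1}\le\frac{2c}{\delta_0}\,2^{\,k-\epsilon k^2/2}\,\mu_k^{\,p+1-\epsilon},$$

and $k-\epsilon k^2/2\le1/(2\epsilon)$. ∎

**Remark 3.1** Theorem 3.1 contains Theorem 2.1 of Preiß and Stoer (2003). Their remainder constant satisfies (10), and $\beta$ is their threshold (19). Their additional restriction on $\underline\gamma$ is not needed.

They let $c$ depend on a compact parameter set built from $\mu_0$ and $\bar q_0$. Our $K$, too, can be chosen in terms of these two quantities. Indeed, if $Z_0$ and $Z'$ are positive definite pairs with the same values $\mu_0,\bar q_0$, then monotonicity gives $\langle X_0,Y'\rangle+\langle X',Y_0\rangle\le2n\mu_0$. So all such pairs form a bounded set.

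**Remark 3.2** For fixed $K$, the constant of Lemma 3.2 does not depend on $\mu_0$, so the hypothesis $\mu_0\le\beta$ can actually be met. For example, the pairs

$$X_0=\operatorname{diag}\bigl(X^*_{11},\ t(Y^*_{22})^{-1}\bigr),\qquad Y_0=\operatorname{diag}\bigl(t(X^*_{11})^{-1},\ Y^*_{22}\bigr),\qquad0<t\le1,$$

satisfy $X_0Y_0=tI$ and all lie in a single set $\Omega_K$.

## References

Alizadeh, F., Haeberly, J.-P. and Overton, M. (1998) Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results. *SIAM J. Optim.*, **8**, 746–768.

Halická, M. (2002) Analyticity of the central path at the boundary point in semidefinite programming. *European J. Oper. Res.*, **143**, 311–324.

Kojima, M., Shida, M. and Shindoh, S. (1999) A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction. *SIAM J. Optim.*, **9**, 444–465.

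Lu, Z. and Monteiro, R.D.C. (2005) A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh–Haeberly–Overton search direction. *SIAM J. Optim.*, **15**, 1147–1154.

Lu, Z. and Monteiro, R.D.C. (2007) Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming. *Optim. Methods Softw.*, **22**, 849–870.

Luo, Z.-Q., Sturm, J.F. and Zhang, S. (1998) Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.*, **8**, 59–81.

Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T. (2026) Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

Monteiro, R.D.C. and Pang, J.-S. (1998) On two interior-point mappings for nonlinear semidefinite complementarity problems. *Math. Oper. Res.*, **23**, 39–60.

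Preiß, M. and Stoer, J. (2003) High-order long-step methods for solving semidefinite linear complementarity problems. *Control and Cybernetics*, **32**, No. 3.

Preiß, M. and Stoer, J. (2004) Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Math. Program.*, **99**, 499–520.

Shida, M. (1999) A higher order method for SDP and monotone SDLCPs along weighted central trajectory induced by AHO search directions. *RIMS Kôkyûroku*, **1114**.

Shida, M., Shindoh, S. and Kojima, M. (1998) Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. *SIAM J. Optim.*, **8**, 387–396.

Stoer, J. and Wechs, M. (1999) On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numer. Math.*, **81**, 631–645.

Zhao, G. and Sun, J. (1999) On the rate of local convergence of high-order-infeasible-path-following algorithms for $P_*$-linear complementarity problems. *Comput. Optim. Appl.*, **14**, 293–307.
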